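# Tempering Cannot Be Scheduled in Advance: Tight Bounds for Annealed Langevin Monte Carlo on Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal distributions are commonly sampled by varying a temperature. *Annealing* fixes the temperatures in advance, makes many independent runs, and reweights the results. *Simulated tempering* and *sequential Monte Carlo* instead react to the current state, by Metropolis moves on the temperature or by resampling. Ge, Lee and Risteski proved that simulated tempering with Langevin steps samples every mixture of equal-variance Gaussians in polynomial time. We show that no annealing schedule achieves this, and we determine what annealing does achieve.

Let $n$ bound the dimension, the norms of the means and the inverse weights of a mixture of unit Gaussians. The worst-case cost of annealed Langevin Monte Carlo is $\exp(\Theta(\ln^2 n/\ln\ln n))$. The lower bound holds for an explicit mixture with equal weights. It allows non-monotone schedules tuned to the mixture, and arbitrary reweighting. With $R\le\sqrt{\ln n}$ resampling steps the exponent is divided by $R+1$, and $\Theta(\ln n)$ resampling steps are necessary and sufficient for polynomial cost.

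The lower bound compares the dynamics with independent symmetric one-dimensional processes and then applies Gaussian concentration. At no point does it assume that the dynamics is near equilibrium.

## 1 Introduction

Suppose that we can evaluate $f$ and $\nabla f$, and want a sample from $p(x)\propto e^{-f(x)}$. Langevin Monte Carlo solves this problem when $f$ is convex. When $p$ has separated modes, it can remain in one of them for exponentially long. The usual remedy is to spend part of the time at a higher temperature, where the barriers are lower.

Ge, Lee and Risteski [GLR17] proved that this remedy works for mixtures of Gaussians with a common variance. Their algorithm alternates unadjusted Langevin steps with Metropolis moves on the temperature. These moves require estimates of all the partition functions, and they make the temperature depend on the trajectory.

It would be much simpler to choose the temperatures beforehand, run many independent copies, and combine them at the end. Simulated annealing with restarts [KGV83] and annealed importance sampling [Nea01] work this way. Appendix B of [GLR17] gives heuristic reasons to distrust two restart strategies, but proves no lower bound against them. The standard obstruction to temperature-based methods is a mode whose mass becomes exponentially small on heating [WSH09], and it does not occur here: every component keeps inverse-polynomial mass at every higher temperature.

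This paper asks whether the theorem of [GLR17] can be improved so that the temperatures are fixed in advance. It cannot, and the loss is quasi-polynomial.

### 1.1 Our results

After rescaling the common variance to one, the potential is

$$f(x)=-\ln\sum_i w_i\,e^{-\|x-\mu_i\|^2/2},\qquad x\in\mathbb R^d. \tag{1}$$

We say that the mixture has **size $n$** if $d\le n$, and $\|\mu_i\|\le n$ and $w_i\ge 1/n$ for all $i$. In particular it has at most $n$ components. Simulated tempering samples it to total variation error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$ [GLR17, GLR18].

An *annealing sampler* runs unadjusted Langevin Monte Carlo many times with a predetermined sequence of temperatures and step sizes. It then returns one of the visited points, chosen by any rule. Section 2.2 gives the definition.

**Theorem 1.1 (main, informal).** *On mixtures of size $n$, the best annealing sampler has worst-case cost $\exp(\Theta(\ln^2 n/\ln\ln n))$.*

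The difficulty lies in exploration, so a better way of combining the runs does not help. On our example, with high probability, none of the runs ever enters a set that holds almost 90% of the mass. This remains true if we record the temperatures used by a successful run of simulated tempering and replay them with fresh noise.

The $\ln\ln n$ in Theorem 1.1 is what slow cooling gains.

**Theorem 1.2 (single run, informal).** *In the worst case, the best schedule of (sufficiently large) polynomial length finds a given component with probability $\exp(-\Theta(\ln^2 n))$. For lengths $n^{\ln n}\le N\le\exp(n^{1/120})$, the probability is $\exp(-\Theta(\ln^2 n/\ln\ln N))$.*

We also determine how much interaction between the runs restores polynomial time.

**Theorem 1.3 (resampling, informal).** *If the population of runs may be resampled $R\le\sqrt{\ln n}$ times, the optimal cost is $\exp\big(\Theta\big(\frac{\ln^2 n}{(R+1)\ln\ln n}\big)\big)$. For polynomial cost, $\Theta(\ln n)$ resampling steps are necessary and sufficient.*

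The lower bounds concern the steps used in [GLR17], namely unadjusted overdamped Langevin steps with isotropic noise. We do not prove them for Metropolis-adjusted steps, momentum, or preconditioning.

### 1.2 Prior work

For equal-variance mixtures, polynomial bounds are known for simulated tempering [GLR17, GLR18], and for sequential Monte Carlo that resamples at every rung of a fine temperature ladder [LS24]. With unequal variances, tempering can be exponentially slow [WSH09], and for bounded perturbations of such mixtures so is every algorithm [GLR18, Theorem F.1].

For annealing without resampling, Guo, Tao and Chen [GTC24] bound the running time by the Wasserstein action of the path of distributions. Agarwal et al. [AIJ+26] and Son [Son26] prove that Langevin annealed importance sampling converges rapidly in terms of the inverse temperature, for a fixed potential. In our setting the number of wells and the number of length scales both grow.

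The closest lower bound is due to Chehab, Korba, Stromme and Vacher [CKSV24, Theorem 8]. They show that Langevin dynamics along the geometric path from a fixed Gaussian reference needs exponential time on an equal-variance mixture, however that path is scheduled. Their result does not cover heating, that is, the path $p^\beta$, and they contrast it with [GLR17] for this reason. Other negative results concern the Wasserstein length of geometric paths [CL26] or a log-linear schedule [MKGL26]. Our model includes heating, centered isotropic Gaussian references of any width, and arbitrary alternation between the two. We know of no earlier superpolynomial lower bound for equal-variance mixtures in this generality. Our upper bound shows that an exponential one is impossible.

Several ideas are borrowed. Aldous and Vazirani [AV94] studied a tree model of annealing in which independent runs lose a factor at every branching and cloning avoids the loss. Our example realizes that phenomenon with Gaussians, and the work lies in controlling every schedule. The concentration inequality is Maurey's [Mau91]. The upper bound uses the comparison of $p^\beta$ with a mixture from [GLR17], componentwise Poincaré inequalities as in [GLR17, LS24], and the Girsanov argument of [Dal17].

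## 2 Preliminaries

Throughout, $n$ is a sufficiently large integer. The letters $c,C$ denote positive absolute constants.

### 2.1 Mixtures of Gaussians

Put $\psi_\mu(x)=\langle\mu,x\rangle-\|\mu\|^2/2$. The posterior weights and the posterior mean at $x$ are

$$\pi_i(x)=\frac{w_ie^{\psi_{\mu_i}(x)}}{\sum_j w_je^{\psi_{\mu_j}(x)}},\qquad m(x)=\sum_i\pi_i(x)\mu_i .$$

We have $\nabla f(x)=x-m(x)$ and $\nabla^2f(x)=I-\mathrm{Cov}_{\pi(x)}(\mu)$. For a mixture of size $n$, the gradient is therefore $n^2$-Lipschitz.

A point $x$ **finds** $\mu_i$ if $\|m(x)-\mu_i\|\le9\sqrt{\ln n}$. By Lemma 7.1 below, a sample from $N(\mu_i,I)$ finds $\mu_i$ with probability at least $1-1/n$.

### 2.2 Overview of annealing

**Definition 2.1.** A *schedule* of length $N$ consists of nonnegative numbers $b_0$ and $(\eta_t,\kappa_t,b_t)_{t=1}^N$ with $\alpha_t:=\eta_t+\kappa_t\le1$. A *run* of the schedule is the process

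$$X_0=b_0\xi_0,\qquad X_t=X_{t-1}-\eta_t\nabla f(X_{t-1})-\kappa_tX_{t-1}+b_t\xi_t,$$

where the $\xi_t\sim N(0,I)$ are independent. Equivalently,

$$X_t=(1-\alpha_t)X_{t-1}+\eta_t\,m(X_{t-1})+b_t\xi_t. \tag{2}$$

A Langevin step of size $h$ for the density proportional to $\exp(-\beta f(x)-\gamma\|x\|^2/2)$ has $(\eta,\kappa,b)=(h\beta,h\gamma,\sqrt{2h})$. Gradient descent has $\kappa=b=0$. The condition $\alpha_t\le1$ says that a step on a single Gaussian does not overshoot the minimum. No monotonicity or regularity in $t$ is assumed.

**Definition 2.2.** An *annealing sampler with $R$ resamplings* fixes a schedule of length $N$ and runs it on $P$ particles with independent noise. At most $R$ times, between two steps, it may replace the population by $P$ copies of its current members. It outputs a point visited by some particle. Its *cost* is $P(N+1)$.

In the lower bounds, the schedule may depend on the mixture. The resampling times, the copies and the output may depend on the mixture and on the whole history. In the upper bounds, the schedule does not depend on the mixture, and the other choices use $O(1)$ evaluations of $f$ and $\nabla f$ per visited point.

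### 2.3 Gaussian inequalities

We use the tail bound $\Pr(N(0,1)>u)\le e^{-u^2/2}$ and three further facts.

- **Maurey's inequality** [Mau91]. If $u$ is a standard Gaussian vector and $\Gamma$ is closed, then $\mathbb E\,e^{\mathrm{dist}(u,\Gamma)^2/4}\le1/\Pr(u\in\Gamma)$.
- **The Poincaré inequality.** For $\gamma=N(a,\tau I)$, $\ \mathrm{Var}_\gamma(g)\le\tau\int\|\nabla g\|^2d\gamma$.
- **The $\chi^2$ identity.** If $\gamma,\gamma'$ are the densities of $N(a,\tau I)$ and $N(a',\tau I)$, then $\int\gamma'^2/\gamma=e^{\|a-a'\|^2/\tau}$.

## 3 Our Construction

The parameters are positive integers $r,J,Q$ and a real number $K\ge1$. We assume that $Q$ exceeds a large absolute constant and that $k:=10J\le Q$. Put

$$\zeta=\sqrt{\ln Q},\qquad B=32rK,\qquad \rho_{k+1}=16\zeta,\qquad h_j=B\rho_{j+1},\qquad\rho_j=Bh_j\quad(j\in[k]).$$

The space is $(\mathbb R^r)^k\times\mathbb R^Q$. Its first $kr$ coordinates are written $x_{j,i}$. The last $Q$ are written $x_l$ and are called *halo coordinates*.

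For each *level* $j\in[k]$, each $\sigma\in\{0,1\}^r$ other than the all-ones vector $\mathbf 1$, and each $l\in[Q]$, there is a mean

$$\mu(j,\sigma,l)=\big(\rho_1\mathbf 1,\ \dots,\ \rho_{j-1}\mathbf 1,\ \rho_j\sigma,\ 0,\ \dots,\ 0\ ;\ \ h_j(r-|\sigma|)\,\mathbf e_l\big). \tag{3}$$

Here $|\sigma|$ is the number of ones and $\mathbf e_l$ is a standard basis vector. Thus level $j$ is a cube of side $\rho_j$. Its all-ones corner holds the later levels, and every other corner carries a halo of $Q$ means.

There are $\nu=k(2^r-1)Q$ means, and we allow any weights that are at least $\nu^{-2}$. Since $\nu\le Q^{r+2}$ and $h_j\ge16\zeta B$, we have

$$e^{h_j^2/16}\ge Q^{16B^2}\ge\nu^{16},\qquad \rho_j\le h_j^2/16,\qquad \|\mu\|\le2\sqrt r\,\rho_1\le\zeta B^{2k+1}. \tag{4}$$

Call a mean *deep* if its level exceeds $J$, and let $w_{\rm deep}$ be the total weight of the deep means. Equal weights give $w_{\rm deep}=0.9$. Define

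$$A=\{x:\ m_{j,i}(x)>1\text{ for all }j\le J,\ i\in[r]\}.$$

**Theorem 3.1 (Hard mixture).** *We have $p(A)\ge w_{\rm deep}-1/\nu$. If $1\le N\le Q^{K^2/4}$, then for every schedule and every $T\le N$,*

$$\Pr(X_T\in A)\le\delta:=2^{J+1}\exp\Big(-cJ\Big(r+\frac{\ln Q}{rK^2}\Big)\Big)+(N+1)e^{-Q^{1/3}}.$$

Together with a matching schedule, this gives our main results.

**Theorem 3.2 (Main theorem).** *Let $0<\varepsilon<1$.*

1. *There is an equal-weight mixture of size $n$ on which, for every $R\ge0$, every annealing sampler with $R$ resamplings and total variation error at most $0.8$ has cost at least $\exp\big(\frac{c\ln^2n}{(R+1)\ln\ln n}\big)$.*
2. *For $0\le R\le\sqrt{\ln n}$, some annealing sampler with $R$ resamplings and cost at most $\varepsilon^{-2}\exp\big(\frac{C\ln^2n}{(R+1)\ln\ln n}\big)$ has error at most $\varepsilon$ on every mixture of size $n$.*
3. *For each fixed $a\ge1$ there is an equal-weight mixture of size $n$ on which cost at most $n^a$ and error at most $0.8$ require $R=\Omega_a(\ln n)$. With $R=\lceil\log_2n\rceil$, cost $n^C/\varepsilon^2$ suffices for error $\varepsilon$ on every mixture of size $n$.*

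**Theorem 3.3 (Single run).** *Let $q(n,N)$ be the infimum, over mixtures of size $n$ and their means $\mu_i$, of the supremum, over schedules of length at most $N$, of the probability that the last point of a run finds $\mu_i$.*

1. *For each fixed $a\ge C$, $\ q(n,n^a)=\exp(-\Theta_a(\ln^2n))$.*
2. *For $n^{\ln n}\le N\le\exp(n^{1/120})$, $\ q(n,N)=\exp(-\Theta(\ln^2n/\ln\ln N))$.*

*In both cases a schedule that depends only on $n$ and $N$ attains the stated order.*

## 4 Overview of proof

### 4.1 Why the levels are independent obstacles

To reach a deep mean, a run must choose the all-ones corner in each of $J$ cubes. If all the corners looked alike, this would have probability $2^{-rJ}$. However, the all-ones corner holds all the later levels, which could make it more attractive. A long non-monotone schedule might amplify even a slight advantage.

The halos remove the advantage. When the noise is strong enough to move a particle across the $j$th cube, some halo coordinate is large. A corner then gains more from each of its zeros than the later levels can contribute. When the noise is weaker, the later levels may become visible, but the particle can no longer cross the cube.

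As a result, each coordinate is dominated by a symmetric two-well process (Section 5). Such a process ends in its upper well with probability at most $1/2$, whatever the schedule. The comparison processes are independent because the schedule does not depend on the noise. This is the step that fails for simulated tempering.

### 4.2 Choosing the number of levels

A run of length $N$ sees fluctuations of about $\sqrt{\ln N}$ standard deviations. With $r\approx\ln n$, consecutive scales must therefore differ by a factor $\mathrm{poly}(\ln N)$. This leaves room for about $\ln n/\ln\ln N$ levels, and each costs a factor $n^{\Omega(1)}$.

For polynomial $N$ we take $r=1$ and a constant ratio between scales. The halo then gives the wrong well a large enough advantage that the domination survives any change of the noise of norm $c\sqrt{\ln n}/K$. By Gaussian concentration, each of about $\ln n$ levels again costs $n^{\Omega(1)}$. Section 6 treats both cases together.

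### 4.3 Matching the bound

Suppose that a particle is near $\mu_i$ at some length scale. We reduce the scale of the noise by a factor $K$ and run for $n^{O(K^2)}$ steps. We show that the particle is then near $\mu_i$ at the new scale with probability at least $n^{-3}$, *independently of $K$* (Section 7). There are about $\ln n/\ln K$ scales, and optimizing $K$ gives the upper bounds.

## 5 A symmetric two-well process

Fix a schedule and a time $T\le N\le Q^{K^2/4}$, and put $\Lambda=K\zeta$. For $u\in\mathbb R^{T+1}$ and $\rho>0$, define $G_0(u)=Y_0(u)=b_0u_0$ and

$$
\begin{aligned}
G_t(u)&=(1-\alpha_t)G_{t-1}(u)+b_tu_t,\\
Y_t(u)&=(1-\alpha_t)Y_{t-1}(u)+\alpha_t\rho\,\mathbb 1[Y_{t-1}(u)>\rho/2]+b_tu_t .
\end{aligned}
$$

The map $G_t$ is a linear functional. Let $s_t$ be its Euclidean norm, so that $G_t(u)\sim N(0,s_t^2)$ for standard Gaussian $u$.

**Lemma 5.1.** *There is a compact set $\Gamma(\rho)\subset\mathbb R^{T+1}$ of standard Gaussian measure at least $1/3$ such that every $v\in\Gamma(\rho)$ satisfies $Y_T(v)\le\rho/2$ and*

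$$G_t(v)\le\Lambda s_t,\qquad |Y_t(v)-\rho/2|\ge\rho/2-\Lambda s_t\qquad(0\le t\le T). \tag{5}$$

*Proof.* Put $\bar Y_t=\rho-Y_t(-u)$. Then $\bar Y_0=\rho+b_0u_0$ and

$$\bar Y_t=(1-\alpha_t)\bar Y_{t-1}+\alpha_t\rho\,\mathbb 1[\bar Y_{t-1}\ge\rho/2]+b_tu_t .$$

Since $0\le\alpha_t\le1$, induction gives $\bar Y_t\ge Y_t(u)$. Hence $Y_T(u)+Y_T(-u)\le\rho$, and $\Pr(Y_T\le\rho/2)\ge1/2$ by symmetry.

Next let $V_t=Y_t(u)-\rho/2$. Let $\epsilon_t=1$ if $V_t>0$ and $\epsilon_t=-1$ otherwise, with $\epsilon_{-1}=-1$. Put $\tilde u_t=\epsilon_{t-1}u_t$. Each sign is determined by the earlier noise, so $\tilde u$ is again standard Gaussian. We have $|V_0|\ge\rho/2+b_0\tilde u_0$ and

$$|V_t|\ge\epsilon_{t-1}V_t=(1-\alpha_t)|V_{t-1}|+\alpha_t\rho/2+b_t\tilde u_t .$$

By induction, $|V_t|\ge\rho/2+G_t(\tilde u)$.

Thus (5) fails with probability at most $2(T+1)e^{-\Lambda^2/2}\le4Q^{-K^2/4}<1/6$. All the required properties hold on a Borel set of measure greater than $1/3$, and inner regularity gives a compact subset of measure at least $1/3$. ∎

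## 6 Bounding the probability of reaching a deep component

We now run (2) on the mixture (3). Let $u^{j,i}$ and $u^l$ in $\mathbb R^{T+1}$ be the noise sequences of the individual coordinates. Subtracting from each coordinate of $X_t$ the corresponding $G_t$ leaves the vector

$$Z_0=0,\qquad Z_t=(1-\alpha_t)Z_{t-1}+\eta_t\,m(X_{t-1}).$$

All means have nonnegative coordinates, and $0\le\eta_t\le\alpha_t\le1$. Therefore

$$0\le (Z_t)_{j,i}\le\rho_j,\qquad (Z_t)_l\ge0. \tag{6}$$

Define

$$\theta_{j,i}=\mathrm{dist}\big(u^{j,i},\Gamma(\rho_j)\big),\qquad E_j=\sum_{j'>j}\frac{\rho_{j'}}{\rho_j}\sum_{i'=1}^r\theta_{j',i'},\qquad\lambda=\frac{\zeta}{16B}.$$

The variables $\theta_{j,i}$ are independent. Since $G_t$ is $s_t$-Lipschitz, (5) and (6) give

$$(X_t)_{j,i}\le\rho_j+(\Lambda+\theta_{j,i})s_t\qquad\text{for all }j,\ i\text{ and }t\le T. \tag{7}$$

Let $\mathcal H$ be the event that $\max_lG_t(u^l)\ge\zeta s_t$ for every $t\le T$. For large $Q$, a standard normal exceeds $\zeta=\sqrt{\ln Q}$ with probability at least $Q^{-2/3}$. Hence

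$$\Pr(\mathcal H^c)\le(N+1)e^{-Q^{1/3}}. \tag{8}$$

### 6.1 Dominating one coordinate

**Lemma 6.1.** *If $\mathcal H$ holds and $\theta_{j,i}+E_j\le\lambda$, then $m_{j,i}(X_T)\le1$.*

*Proof.* Write $\rho=\rho_j$ and $h=h_j$. Let $v\in\Gamma(\rho)$ be a point nearest to $u^{j,i}$. Put $Y_t=Y_t(v)$ and $\bar Z_t=Y_t-G_t(v)$, so that

$$\bar Z_0=0,\qquad\bar Z_t=(1-\alpha_t)\bar Z_{t-1}+\alpha_t\rho\,\mathbb 1[Y_{t-1}>\rho/2].$$

We prove two statements by induction on $t$:

- $(\mathrm a_t)$ $\ (Z_t)_{j,i}\le\bar Z_t+1$.
- $(\mathrm b_t)$ If $Y_t\le\rho/2$, then $m_{j,i}(X_t)\le1$.

Since $Y_T\le\rho/2$, the lemma follows from $(\mathrm b_T)$.

Statement $(\mathrm a_0)$ is clear. Statement $(\mathrm b_t)$ gives $0\le m_{j,i}(X_t)\le\rho\,\mathbb 1[Y_t>\rho/2]+1$. Together with $(\mathrm a_t)$ and $\eta_{t+1}\le\alpha_{t+1}$, this gives $(\mathrm a_{t+1})$. It remains to deduce $(\mathrm b_t)$ from $(\mathrm a_t)$.

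Suppose that $Y_t\le\rho/2$, and write $x=X_t$ and $s=s_t$. By $(\mathrm a_t)$,

$$x_{j,i}\le Y_t+\theta_{j,i}s+1. \tag{9}$$

Let $z=x_{l^*}$ be the largest halo coordinate of $x$. By $\mathcal H$ and (6), $z\ge\zeta s\ge0$.

*A competing mean.* Take any mean $\mu$ with $\mu_{j,i}=\rho$. Its level is at least $j$. Write its $j$th block as $\rho\sigma$, let $\sigma'$ be $\sigma$ with its $i$th entry set to zero, and put $\mu'=\mu(j,\sigma',l^*)$. We claim that

$$\psi_{\mu'}(x)-\psi_\mu(x)\ge h^2/8. \tag{10}$$

Let $H$ and $H'$ be the norms of the halo parts of $\mu$ and $\mu'$. If $\mu$ has level $j$, then $H'=H+h$. Otherwise $H'=h$ and $H\le rh_{j+1}\le h/2$. In both cases,

$$H'-H\ge h/2,\qquad 0\le H\le H'\le rh.$$

The left side of (10) is a sum over coordinates, and three groups contribute.

- By (9), coordinate $(j,i)$ contributes $\rho(\rho/2-x_{j,i})\ge\rho(\rho/2-Y_t)-\rho\theta_{j,i}s-\rho$.
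- By (7), the blocks after $j$ contribute at least $-2r\rho_{j+1}^2-2r\rho_{j+1}\Lambda s-\rho E_js$.
- The halo coordinates contribute at least $(H'-H)\big(z-\frac{H+H'}2\big)$.

Our parameters satisfy $\rho\lambda=2r\rho_{j+1}\Lambda=h\zeta/16$. Also, both $\rho$ and $2r\rho_{j+1}^2$ are at most $h^2/16$. Therefore

$$\psi_{\mu'}(x)-\psi_\mu(x)\ \ge\ \rho\Big(\frac\rho2-Y_t\Big)+(H'-H)\Big(z-\frac{H+H'}2\Big)-\frac{h\zeta s}8-\frac{h^2}8. \tag{11}$$

*Strong noise: $\zeta s\ge2rh$.* The first term of (11) is nonnegative. The second is at least $\frac h2(\zeta s-rh)\ge h\zeta s/4$. The total is at least $h\zeta s/8-h^2/8\ge h^2/8$.

*Weak noise: $\zeta s<2rh$.* Now $\Lambda s<\rho/16$, so (5) gives $\rho/2-Y_t\ge\rho/4$. The first term of (11) is at least $\rho^2/4\ge256r^2h^2$. The second is at least $-r^2h^2/2$, and the last two sum to at least $-rh^2/4-h^2/8$. The total again exceeds $h^2/8$.

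This proves (10). As $w_{\mu'}\ge\nu^{-2}$, the posterior weight of $\mu$ at $x$ is at most $\nu^2w_\mu e^{-h^2/8}$. Summing over all means with $\mu_{j,i}=\rho$ and using (4),

$$m_{j,i}(x)\le\rho\,\nu^2e^{-h^2/8}\le\nu^2e^{-h^2/16}\le1 .$$

This is $(\mathrm b_t)$. ∎

### 6.2 Combining the levels

*Proof of Theorem 3.1.* Call a level $j\le J$ *lucky* if $\theta_{j,i}>\lambda/2$ for all $i$, and *disturbed* if $E_j>\lambda/2$. If $\mathcal H$ holds and $X_T\in A$, then by Lemma 6.1 every level $j\le J$ is lucky or disturbed. So at least $J/2$ levels are lucky, or at least $J/2$ are disturbed.

*Lucky levels.* By Lemma 5.1 and Maurey's inequality, $\Pr(\theta_{j,i}=0)\ge1/3$ and $\mathbb E\,e^{\theta_{j,i}^2/4}\le3$. Hence

$$\Pr(\theta_{j,i}>\lambda/2)\le\min\{2/3,\ 3e^{-\lambda^2/16}\}\le e^{-1/10-\lambda^2/80}.$$

The last step takes the geometric mean with exponents $4/5$ and $1/5$. By independence and a union bound over sets of levels, the probability of at least $J/2$ lucky levels is at most

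$$2^J\exp\Big(-\frac{rJ}2\Big(\frac1{10}+\frac{\lambda^2}{80}\Big)\Big),\qquad\text{where }\lambda^2=\frac{\ln Q}{(512\,rK)^2}. \tag{12}$$

*Disturbed levels.* Consecutive $\rho_j$ have ratio $B^2$, so $\sum_jE_j\le2B^{-2}\sum_{j,i}\theta_{j,i}$. If at least $J/2$ levels are disturbed, then

$$\sum_{j,i}\theta_{j,i}\ge\frac{J\lambda B^2}8=\frac{JrK\zeta}4\ge\frac{kr\zeta}{40}.$$

By Cauchy–Schwarz, $\sum\theta_{j,i}^2\ge kr\zeta^2/1600$. Markov's inequality applied to $\exp(\sum\theta_{j,i}^2/4)$ bounds the probability of this event by

$$\big(3Q^{-1/6400}\big)^{kr}\le Q^{-rJ/1000} \tag{13}$$

for large $Q$. Adding (8), (12) and (13) gives the bound on $\Pr(X_T\in A)$.

*The mass of $A$.* Let $\mu$ be deep and let $\mu'$ not be deep. They differ by at least $\rho_J\ge h_k$ in some coordinate. The posterior weight of $\mu'$ is at most $(w_{\mu'}e^{\psi_{\mu'}}/w_\mu e^{\psi_\mu})^{1/2}$. Under $N(\mu,I)$, this quantity has expectation

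$$(w_{\mu'}/w_\mu)^{1/2}e^{-\|\mu-\mu'\|^2/8}\le\nu^{-31},$$

by (4). Summing over $\mu'$ and applying Markov's inequality, the deep means have total posterior weight above $1/2$ with probability at least $1-1/\nu$. In that case $m_{j,i}(x)>\rho_j/2>1$ for all $j\le J$ and all $i$. Averaging over the deep $\mu$ gives $p(A)\ge w_{\rm deep}-1/\nu$. ∎

## 7 A matching schedule

In this section the mixture is an arbitrary one of size $n$, and $K\ge2$ is an integer. For a temperature $\tau\ge1$, put $\Delta(\tau)=9\sqrt{\tau\ln n}$.

### 7.1 Locating a mean from a hot sample

**Lemma 7.1.** *If $x\sim N(\mu_i,\tau I)$, then $\|m(x)-\mu_i\|\le\Delta(\tau)$ with probability at least $1-1/n$.*

*Proof.* Write $x=\mu_i+\sqrt\tau\,\xi$ and $v_j=\mu_j-\mu_i$. With probability at least $1-1/n$, we have $\langle\xi,v_j\rangle\le2\|v_j\|\sqrt{\ln n}$ for all $j$. On this event, every $j$ with $\|v_j\|\ge8\sqrt{\tau\ln n}$ satisfies

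$$\pi_j(x)\le n\exp\big(\sqrt\tau\langle\xi,v_j\rangle-\|v_j\|^2/2\big)\le ne^{-\|v_j\|^2/4}.$$

Since $ye^{-y^2/8}\le2$ for all $y$, these indices contribute at most $2n^2\cdot n^{-8}\le1$ to $\sum_j\pi_j(x)\|v_j\|$. The other indices contribute at most $8\sqrt{\tau\ln n}$. ∎

### 7.2 Moving down one scale

Put $t_*=n^{2100K^2}$ and $\eta_*=1/(t_*n^{12})$. A **stage at temperature $\tau$** has two parts:

1. One step with $(\eta,\kappa,b)=(1,0,\sqrt\tau)$, which takes $x$ to a sample from $N(m(x),\tau I)$.
2. A sequence of $t_*/\eta_*$ steps with $(\eta,\kappa,b)=(\eta_*,0,\sqrt{2\tau\eta_*})$.

A stage has $n^{O(K^2)}$ steps.

**Lemma 7.2.** *Suppose that $\|m(x)-\mu_i\|\le5K\Delta(\tau)$. With probability at least $n^{-3}$, a stage at temperature $\tau$ started at $x$ ends at a point $x'$ with $\|m(x')-\mu_i\|\le\Delta(\tau)$.*

*Proof.* Let $p_\tau\propto e^{-f/\tau}$ and $\gamma=N(\mu_i,\tau I)$. We have

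$$\tfrac1n\,e^{-\|y-\mu_i\|^2/2\tau}\le e^{-f(y)/\tau}\le\sum_je^{-\|y-\mu_j\|^2/2\tau}.$$

Hence the density ratio $\varphi=\gamma/p_\tau$ is at most $n^2$.

*Continuous time.* First replace part 2 of the stage by the diffusion $dX=-\nabla f(X)\,dt+\sqrt{2\tau}\,dW$, run for time $t_*$. Its semigroup $S_t$ is self-adjoint on $L^2(p_\tau)$ and has Dirichlet form $\tau\int\|\nabla g\|^2dp_\tau$. Write $S=S_{t_*}$. For every $g\in L^2(p_\tau)$, the Gaussian Poincaré inequality and the spectral theorem give

$$\mathrm{Var}_\gamma(Sg)\le n^2\,\tau\!\int\|\nabla Sg\|^2dp_\tau\le\frac{n^2}{t_*}\|g\|_{p_\tau}^2. \tag{14}$$

Now let $g$ be the indicator of $\{y:\|m(y)-\mu_i\|\le\Delta(\tau)\}$. Lemma 7.1 gives $\mathbb E_\gamma g\ge1/2$. Also $\|\varphi\|_{p_\tau}^2\le n^2$, and

$$\mathbb E_\gamma S\varphi=\langle\varphi,S\varphi\rangle_{p_\tau}=\|S_{t_*/2}\varphi\|_{p_\tau}^2\ge1.$$

Using self-adjointness, and then Cauchy–Schwarz with (14) applied to $\varphi$,

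$$\mathbb E_\gamma Sg=\langle S\varphi,g\rangle_{p_\tau}\ge n^{-2}\,\mathbb E_\gamma[g\,S\varphi]\ge n^{-2}\Big(\frac12-\frac{n^2}{\sqrt{t_*}}\Big).$$

The diffusion actually starts from $\gamma'=N(m(x),\tau I)$. The hypothesis gives $\int\gamma'^2/\gamma\le n^{2025K^2}$. By Cauchy–Schwarz and (14),

$$|\mathbb E_{\gamma'}Sg-\mathbb E_\gamma Sg|\le\big(n^{2025K^2}\cdot n^2/t_*\big)^{1/2}\le n^{-30}.$$

So the diffusion succeeds with probability at least $n^{-2}/4$.

*Discretization.* By (2), each iterate in part 2 is the sum of a point in the convex hull of the means and a centered Gaussian vector of covariance at most $2\tau I$. Hence $\mathbb E\|\nabla f\|^2\le4\tau n+8n^2\le12\tau n^2$ at each iterate.

Interpolate the iterates by freezing the drift during each step. The mean squared displacement within a step is at most $12\tau n^2\eta_*^2+2\tau n\eta_*\le14\tau n^2\eta_*$. As $\nabla f$ is $n^2$-Lipschitz, Girsanov's theorem bounds the Kullback–Leibler divergence of the interpolated process from the diffusion by

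$$\frac{t_*}{4\tau}\cdot n^4\cdot14\tau n^2\eta_*\le4n^{-6}.$$

By Pinsker's inequality, the stage succeeds with probability at least $n^{-2}/4-\sqrt2\,n^{-3}\ge n^{-3}$. ∎

Let $L=\lceil\ln n/\ln K\rceil$ and $\tau_\ell=K^{2(L-\ell)}$. Our schedule starts at $X_0=0$ and runs stages at the temperatures $\tau_1,\dots,\tau_L=1$. Initially $\|m(0)-\mu_i\|\le2n\le\Delta(\tau_0)$ for every $i$. Since $\Delta(\tau_{\ell-1})=K\Delta(\tau_\ell)$, Lemma 7.2 applies to the stages one after another.

**Corollary 7.3.** *This schedule has length $n^{O(K^2)}$. For each $i$, its last point finds $\mu_i$ with probability at least $n^{-3L}$.*

### 7.3 Combining the runs

**Lemma 7.4.** *For every $R\ge0$ and $0<\varepsilon<1$, there is an annealing sampler with $R$ resamplings and cost $\varepsilon^{-2}n^{O(K^2+L/(R+1))}$ whose error is at most $\varepsilon$ on every mixture of size $n$.*

*Proof.* Divide the stages into at most $R+1$ consecutive nonempty groups, each of at most $L'=\lceil L/(R+1)\rceil$ stages. Use $P=n^{3L'+1}U$ particles, where $U=\lceil n^{90}/\varepsilon^2\rceil$. Call $m(x)$ the *center* of a particle at $x$.

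*Resampling.* Suppose that a group other than the last has just ended at temperature $\tau$, and write $\Delta=\Delta(\tau)$. Discard every particle whose center $a$ has $f(a)>\Delta^2/2+\ln n$. From the others, keep a maximal set whose centers are pairwise more than $4\Delta$ apart. Fill the population with copies of the kept particles, as evenly as possible. If none is kept, leave the population unchanged.

Since $f(a)\ge\min_j\|a-\mu_j\|^2/2$, each kept center is within $2\Delta$ of a mean. Two kept centers cannot share such a mean, so at most $n$ are kept. A center within $\Delta$ of $\mu_i$ passes the test on $f$. If such a center exists, then after resampling at least $P/n$ particles have centers within $5\Delta$ of $\mu_i$.

Thus, as long as no failure has occurred, each group starts with at least $P/n$ particles satisfying the hypothesis of Lemma 7.2 for $\mu_i$. Each of them independently ends the group with its center within $\Delta$ of $\mu_i$, with probability at least $n^{-3L'}$. The expected number that do so is at least $U$. Call it a failure if fewer than $U/2$ do. By Chebyshev's inequality, a failure has probability at most $4/U$. Over all groups and all $i$, the total failure probability is at most $4nL/U\le\varepsilon/2$.

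*Output.* Condition on the final centers $a_1,\dots,a_P$, and assume that no failure occurred. One more step with $(\eta,\kappa,b)=(1,0,1)$ gives independent points $y_l\sim N(a_l,I)$. Let $\bar q$ be the average of their densities, and put

$$\omega_l=\frac{p(y_l)}{P\,\bar q(y_l)},\qquad\Omega=\sum_l\omega_l .$$

Output $y_l$ with probability $\omega_l/\Omega$. This rule does not need the normalizing constant of $p$.

Let $\gamma_i$ be the density of $N(\mu_i,I)$. At least $U/2$ centers are within $9\sqrt{\ln n}$ of $\mu_i$. Convexity of $y\mapsto1/y$ and the $\chi^2$ identity give $\int\gamma_i^2/\bar q\le(2P/U)n^{81}$. By convexity of the square, the same bound holds for $\int p^2/\bar q$. Hence

$$\mathbb E\,\Omega=1,\qquad\mathrm{Var}\,\Omega\le\frac1P\int\frac{p^2}{\bar q}\le\frac{2n^{81}}U\le\frac{\varepsilon^2}4 .$$

For a Borel set $F$, let $\Omega_F=\sum_l\omega_l\mathbb 1_F(y_l)$, so that $\mathbb E\,\Omega_F=p(F)$. Then

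$$|\Pr(\text{output}\in F)-p(F)|=\Big|\mathbb E\Big[\frac{\Omega_F}{\Omega}(1-\Omega)\Big]\Big|\le\mathbb E|1-\Omega|\le\varepsilon/2 .$$

Adding the failure probability completes the proof. ∎

## 8 Proof of main theorems

We first choose the parameters of the hard mixture.

**Lemma 8.1.** *In each of the following cases, the parameters can be chosen so that the mixture (3) has size $n$ for all allowed weights, every point that finds a deep mean lies in $A$, and Theorem 3.1 applies with the stated $\delta$.*

1. *$N=n^a$ for a fixed $a\ge1$, with $\delta\le\exp(-\Omega_a(\ln^2n))$.*
2. *$n\le N\le\exp(n^{1/120})$, with $\delta\le\exp(-\Omega(\ln^2n/\ln\ln N))$.*

*Proof.* Take $Q=\lfloor n^{1/4}\rfloor$ and $J=\lfloor\ln n/(60\ln B)\rfloor$.

In case 1, take $r=1$ and $K=\sqrt{20a}$. Then $Q^{K^2/4}=Q^{5a}\ge N$. Both $J$ and $\ln Q/(rK^2)$ are $\Theta_a(\ln n)$.

In case 2, take $r=\lfloor\frac18\log_2n\rfloor$ and $K=\sqrt{\ln N}$. Again $Q^{K^2/4}\ge N$. Moreover $B\le\ln^2N$, so $J\ge\lfloor\ln n/(120\ln\ln N)\rfloor\ge1$.

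In both cases the factor $2^{J+1}$ in $\delta$ is absorbed by the exponential, and $(N+1)e^{-Q^{1/3}}\le\exp(-n^{1/13})$. This gives the bounds on $\delta$.

For the size, we have $k\le\ln n\le Q$, the dimension is $kr+Q\le n$, and $\nu\le\sqrt n$. By (4), every mean has norm at most $\zeta B^{21J}\le\zeta n^{0.35}\le n$.

Finally, if $x$ finds a deep mean, then for all $j\le J$ we have $m_{j,i}(x)\ge16\zeta B^2-9\sqrt{\ln n}>1$. ∎

*Proof of Theorem 3.2.* Consider a sampler with $R$ resamplings and cost $M\le N$ on the mixture of Lemma 8.1, with equal weights. Let $\xi_t^{(l)}$ be the noise used in slot $l$ of the population at time $t$.

Trace a visited point back through its ancestors. It is the endpoint of the recursion (2) driven by $\xi_0^{(l_0)},\dots,\xi_T^{(l_T)}$, where the sequence $l_0,\dots,l_T$ changes value at most $R$ times. There are at most $M$ choices of $(T,l_0)$, and at most $M^R$ choices of the times and destinations of the changes. For each *fixed* choice, the recursion is a run of the schedule. By a union bound,

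$$\Pr(\text{some visited point lies in }A)\le M^{R+1}\delta .$$

Since $p(A)\ge0.85$, an error of at most $0.8$ forces

$$M^{R+1}\ge0.05/\delta. \tag{15}$$

For part 1, use case 2 of Lemma 8.1 with $N=\lceil n^{\ln n}\rceil$. If $M>N$ there is nothing to prove, and otherwise (15) gives the claim. For the lower bound in part 3, use case 1. Then (15) gives $(R+1)\,a\ln n=\Omega_a(\ln^2n)$.

For part 2, apply Lemma 7.4 with $K=\lceil(\ln n)^{1/8}\rceil$. Then $L=O(\ln n/\ln\ln n)$, and $K^2=O\big(\frac{\ln n}{(R+1)\ln\ln n}\big)$ because $R\le\sqrt{\ln n}$. For the upper bound in part 3, apply Lemma 7.4 with $K=2$ and $R=L=\lceil\log_2n\rceil$. ∎

*Proof of Theorem 3.3.* The upper bounds on $q(n,N)$ follow from Lemma 8.1, applied to any deep mean.

The lower bounds follow from Corollary 7.3. For part 1, take $K=2$. For part 2, take $K=\lceil(\ln N)^{1/8}\rceil$. Since $\ln n\le\sqrt{\ln N}$, the schedule has length $\exp(O(\ln^{3/4}N))\le N$, and $L=O(\ln n/\ln\ln N)$. ∎

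**Remark 8.2.** Without resampling, the lower bound also covers pilot runs and adaptive restarts. Suppose that an algorithm makes at most $M$ runs, each of length at most $M\le N$. It may choose each schedule after seeing the earlier runs, and may abandon a run at any time. Theorem 3.1 applies to each run conditionally on the past, so $A$ is visited with probability at most $M(M+1)\delta$.

**Remark 8.3.** For run lengths between polynomial and $n^{\ln n}$, Lemma 8.1 and Corollary 7.3 determine $\ln(1/q(n,N))$ up to a factor $O(\ln\ln n)$. We have not determined the whole transition between the two cases of Theorem 3.3, and we have not tried to optimize constants.

## A Estimating the partition function

Annealed importance sampling is often used to estimate $\mathcal Z=\int e^{-f}$. It attaches to each run a weight $\omega\ge0$ that is *proper*: $\mathbb E[\omega\,g(X_N)]=\int ge^{-f}$ for every measurable $g\ge0$. The estimate is the average weight. It is unbiased, but on our example it is almost always far too small.

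**Corollary A.1.** *There is a mixture of size $n$ with the following property. For any schedule and any proper weights, an estimate of cost at most $\exp(c\ln^2n/\ln\ln n)$ is at most $n^{-1/10}\mathcal Z$ with probability $1-o(1)$.*

*Proof.* Use case 2 of Lemma 8.1 with length bound $\lceil n^{\ln n}\rceil$. Give every mean weight $\nu^{-2}$, except for one deep mean, which receives the remainder. By Theorem 3.1, $p(A^c)\le2/\nu$.

With probability $1-o(1)$, no run ends in $A$. The estimate then equals the average of $\omega\,\mathbb 1[X_N\notin A]$ over the runs. This average has expectation at most $2\mathcal Z/\nu$, so it exceeds $\mathcal Z/\sqrt\nu$ with probability at most $2/\sqrt\nu$. Since $\nu\ge n^{1/5}$, the claim follows. ∎
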